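# Regularized hockey stick Rényi divergences of general monotone families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiai, Mosonyi and Tomamichel associated Rényi divergences to general families of quantum hockey stick divergences. For the smallest monotone family, the measured one, they found the regularization on von Neumann algebras, under a finiteness assumption when $\alpha>1$. We remove this assumption, and we find the regularization for the largest monotone family, the maximal one, on arbitrary von Neumann algebras. For $\alpha\in(0,1)$ it is the geometric Rényi divergence. For $\alpha>1$ it is instead given by a sandwiched Rényi quantity evaluated on a weighted geometric mean of the two states. We then show that, for each fixed $\alpha\ne1$, the regularizations arising from monotone families are exactly the weakly additive monotone divergences between these two extremes. On matrix algebras, an $\alpha$-$z$ divergence with $\alpha>1$ arises in this way if and only if $\alpha^2/(\alpha+1)\le z\le\alpha$; for the Petz-type divergence this means $\alpha\le(1+\sqrt5)/2$. For density matrices with nested supports, we also obtain the decay exponent of the maximal hockey stick divergence at rates below the max-relative entropy. Finally, for convex $f$ whose second derivative has full support, we determine when a finite maximal hockey stick $f$-divergence equals the maximal $f$-divergence.

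## I. Introduction

Every classical $f$-divergence is an integral of hockey stick divergences, up to an affine term. Any quantum extension of the hockey stick divergences therefore produces quantum $f$-divergences, and in particular quantum Rényi divergences. Among the extensions that are monotone under quantum channels there is a smallest, the measured one, and a largest, the maximal one of Matsumoto [19]. The resulting Rényi divergences are in general not additive, which leads to the question of their growth rate on tensor powers.

Starting from Frenkel's formula for the relative entropy [7], Hirche and Tomamichel [14] answered this question for the measured family in finite dimension. The rate is the Petz-type Rényi divergence for $\alpha<1$ and the sandwiched one for $\alpha>1$. Finite-dimensional refinements were given in [18, 21]. Hiai, Mosonyi and Tomamichel [13] introduced the construction for general families and extended the result on the measured family to von Neumann algebras; see also [6] for the relative entropy in that setting. For $\alpha>1$, their theorem excludes the pairs whose sandwiched divergence is finite at $\alpha$ and infinite at all larger orders [13, Remark VI.3]. For general monotone families they give a lower bound on the rate.

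In this paper we extend their theorem to all monotone families. We first remove the restriction in the measured case (Section III). Our main results are the regularization for the maximal family on arbitrary von Neumann algebras (Section IV), and the description, for each fixed $\alpha\neq 1$, of all regularizations that monotone families can have (Section V.A). For the maximal family and $\alpha<1$ we obtain the geometric Rényi divergence. For $\alpha>1$ we obtain a divergence which, for matrices with $\operatorname{supp}\varrho\subseteq\operatorname{supp}\sigma$, is

$$
D^\natural_\alpha(\varrho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\Big(\varrho^{\frac1{2\alpha}}\big(\varrho^{1/2}\sigma^{-1}\varrho^{1/2}\big)^{\frac{\alpha-1}{\alpha}}\varrho^{\frac1{2\alpha}}\Big)^{\alpha}. \tag{1}
$$

For such matrices, (1) gives the decay exponent of the maximal hockey stick divergence (Section IV.C). It also decides which $\alpha$-$z$ divergences on matrix algebras are hockey stick regularizations (Section V.B). In Section VI we treat two equality cases, one of which was left open in [13, Section VII.C].

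The maximal family has been studied recently in finite dimension. Regula, Lami, Berta and Tomamichel [24] related the associated smooth max-relative entropy to the Belavkin–Staszewski and geometric Rényi divergences and obtained its strong converse exponent. The regularization at order one is considered in [28]. Our result for the maximal family at $\alpha<1$ is elementary and close to these works; the main work is at $\alpha>1$. There the answer differs from the regularized maximal Rényi divergence studied in [19, 25]. Additive divergences built from weighted geometric means appear in [5, 20, 27], and (1) is a construction of the same kind. What is new here, to our knowledge, is its identification with the regularized maximal hockey stick divergence.

## II. Preliminaries

### A. Notation

Let $\mathcal M$ be a von Neumann algebra and $L^p(\mathcal M)$ its Haagerup spaces. We write $h_\varphi\in L^1(\mathcal M)$ for the density of $\varphi\in\mathcal M_{*,\ge0}$, $\varphi^0$ and $x^0$ for support projections, and $|\xi|^2=\xi^*\xi$. Powers of positive operators are taken on their supports. A *test* is a $T\in\mathcal M$ with $0\le T\le\mathbf 1$.

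Throughout, $\varrho,\sigma\in\mathcal M_{*,\ge0}$, $\varrho\ne0$, $\varrho_n:=\varrho^{\otimes n}$, $\sigma_n:=\sigma^{\otimes n}$, and $\alpha\in(0,1)\cup(1,+\infty)$. To each quantity $Q_\alpha$ we associate $D_\alpha:=\frac1{\alpha-1}\log Q_\alpha$, with the same decorations. For $\alpha>1$ we put
$$\vartheta:=1-1/\alpha .$$

We use two standard facts; see [11, 12].

* **(F1)** If $0\le\eta\le c\varphi$, there is a unique $a\in\mathcal M\varphi^0$ with $h_\eta^{1/2}=ah_\varphi^{1/2}$, and $\|a\|^2\le c$. For self-adjoint $x\in\varphi^0\mathcal M\varphi^0$, we have $h_\varphi^{1/2}xh_\varphi^{1/2}\ge0$ if and only if $x\ge0$.
* **(F2)** For $\kappa,\varphi\in\mathcal M_{*,\ge0}$, the function $w\mapsto h_\kappa^wh_\varphi^{1/2-w}\in L^2(\mathcal M)$ is bounded and continuous on $0\le\operatorname{Re}w\le1/2$ and analytic in the interior. The cocycle $h_\kappa^{is}h_\varphi^{-is}$, $s\in\mathbb R$, is a strongly continuous family of contractions in $\mathcal M$.

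For $\alpha<1$, the Petz-type quantity is $Q^{\mathrm P}_\alpha(\varrho\|\sigma):=\operatorname{tr}h_\varrho^\alpha h_\sigma^{1-\alpha}$. For $\alpha>1$, the sandwiched quantity is $\widetilde Q_\alpha(\varrho\|\sigma):=\|y\|_\alpha^\alpha$ if $h_\varrho=h_\sigma^{\vartheta/2}yh_\sigma^{\vartheta/2}$ for some positive $y\in\sigma^0L^\alpha(\mathcal M)\sigma^0$, and $+\infty$ otherwise. It is multiplicative under tensor products, jointly lower semicontinuous in norm, increasing in its first argument, and non-increasing under positive trace-preserving maps [4, 12, 15]. It is finite when $\varrho\le c\sigma$ for some $c$.

### B. Hockey stick Rényi divergences

We write $E^q_t$ for the hockey stick divergence denoted by $D^q_{(\mathrm{id}-t)_+}$ in [13].

**Definition II.1.** Fix as the underlying class either all von Neumann algebras or all matrix algebras. A family $(E_t^q)_{t>0}$ of real functions of pairs $(\varrho,\sigma)$ is *admissible* if it is measurable in $t$, does not increase under completely positive trace-preserving (CPTP) maps, and equals $\sum_i(\varrho_{ii}-t\sigma_{ii})_+$ on diagonal matrices.

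These are the monotone families of the Introduction. The measured and the maximal families are
$$
E_t^{\mathrm{meas}}(\varrho\|\sigma)=(\varrho-t\sigma)_+(\mathbf 1),\qquad
E_t^{\max}(\varrho\|\sigma)=\varrho(\mathbf 1)-\max\{\eta(\mathbf 1):0\le\eta\le\varrho,\ \eta\le t\sigma\}.
$$
Both are non-increasing in $t$ and in $\sigma$, and $E_t^{\max}$ is jointly lower semicontinuous in norm [13, Lemma V.14]. The first is attained by a two-outcome measurement, and the second by a three-point reverse test [13, Proposition V.1]. Hence every admissible family satisfies
$$E_t^{\mathrm{meas}}\le E_t^q\le E_t^{\max}. \tag{2}$$

After the affine terms are integrated, the definition of the hockey stick Rényi quantities in [13] becomes
$$
Q_\alpha^{q,\mathrm{hs}}(\varrho\|\sigma)=\alpha|\alpha-1|\int_0^{+\infty}t^{\alpha-2}H_t^q(\varrho\|\sigma)\,dt,\qquad
H^q_t:=\begin{cases}E_t^q,&\alpha>1,\\ \varrho(\mathbf 1)-E_t^q,&\alpha<1.\end{cases} \tag{3}
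$$
We put $\overline D_\alpha^{q,\mathrm{hs}}(\varrho\|\sigma):=\lim_n\frac1nD_\alpha^{q,\mathrm{hs}}(\varrho_n\|\sigma_n)$ when the limit exists in $(-\infty,+\infty]$.

In the variable $u=t^{\alpha-1}$, formula (3) reads $Q_\alpha^{q,\mathrm{hs}}=\alpha\int_0^{+\infty}H^q_t\,du$. Therefore, if $H_t^q$ is non-increasing in $u$, as it is for $q\in\{\mathrm{meas},\max\}$, then
$$Q_\alpha^{q,\mathrm{hs}}\ge\alpha t^{\alpha-1}H_t^q,\qquad t>0. \tag{4}$$

The result that we extend is the following.

**Theorem II.2** ([13, Theorem VI.2 and Proposition VI.13]). *If $\alpha<1$ and $\varrho(\mathbf 1)\le\sigma(\mathbf 1)$, then $\overline D_\alpha^{\mathrm{meas,hs}}(\varrho\|\sigma)=D_\alpha^{\mathrm P}(\varrho\|\sigma)$. If $\alpha>1$, and either $\widetilde D_\alpha(\varrho\|\sigma)=+\infty$ or $\widetilde D_\beta(\varrho\|\sigma)<+\infty$ for some $\beta>\alpha$, then $\overline D_\alpha^{\mathrm{meas,hs}}(\varrho\|\sigma)=\widetilde D_\alpha(\varrho\|\sigma)$.*

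### C. Weighted geometric means and $D_\alpha^\natural$

We need a form of the Pusz–Woronowicz calculus [23]. A *representation* of $(\varrho,\sigma)$ is a triple $(\zeta,A,B)$, where $\zeta\in L^2(\mathcal M)_{\ge0}$, the elements $A,B\in\zeta^0\mathcal M\zeta^0$ are positive and commute, and
$$h_\varrho=\zeta A\zeta,\qquad h_\sigma=\zeta B\zeta .$$
Put $\omega:=\varrho+\sigma$. By (F1) there is a unique representation of the form $(h_\omega^{1/2},b,b')$, and $b+b'=\omega^0$. We keep the notation $\omega,b,b'$ throughout.

For $\beta>0$, $\beta\neq 1$, let $g_\beta(x,y):=x^\beta y^{1-\beta}$. Here $g_\beta(0,y):=0$, and $g_\beta(x,0):=+\infty$ when $x>0$ and $\beta>1$. The *geometric Rényi quantity* is the spectral integral
$$\widehat Q_\beta(\varrho\|\sigma):=\langle\zeta,g_\beta(A,B)\zeta\rangle\in[0,+\infty].$$
When it is finite, $\sigma\#_\beta\varrho$ denotes the functional with density $|g_\beta(A,B)^{1/2}\zeta|^2$.

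**Lemma II.3.** *Neither $\widehat Q_\beta$ nor $\sigma\#_\beta\varrho$ depends on the representation. Both are multiplicative under tensor products.*

**Proof.** Take the polar decomposition $(A+B)^{1/2}\zeta=vh_\omega^{1/2}$. Then $v^*v=\omega^0$, and $vv^*=(A+B)^0$ because $(A+B)^0\le\zeta^0$. Let $C:=A(A+B)^{-1}$. Since $h_\omega^{1/2}v^*Cvh_\omega^{1/2}=\zeta A\zeta$, we have $v^*Cv=b$.

By homogeneity, $g_\beta(A,B)=g_\beta(C,vv^*-C)(A+B)$. So the spectral integrals for $(\zeta,A,B)$ and $(h_\omega^{1/2},b,b')$ agree. When they are finite,
$$g_\beta(A,B)^{1/2}\zeta=v\,g_\beta(b,b')^{1/2}h_\omega^{1/2},$$
and the densities agree too. Finally, a tensor product of representations is a representation, and $g_\beta$ is multiplicative. $\square$

**Definition II.4.** For $\alpha>1$, let
$$Q_\alpha^\natural(\varrho\|\sigma):=\widetilde Q_\alpha\big(\sigma\#_{1+\vartheta}\varrho\,\big\|\,\varrho\big)$$
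if $\widehat Q_{1+\vartheta}(\varrho\|\sigma)<+\infty$, and $Q_\alpha^\natural(\varrho\|\sigma):=+\infty$ otherwise.

When $\varrho\le c\sigma$, we write $h_\varrho^{1/2}=ah_\sigma^{1/2}$ as in (F1) and put
$$L:=aa^*,\qquad \text{so that } \|L\|\le c. \tag{5}$$
For matrices, $L=\varrho^{1/2}\sigma^{-1}\varrho^{1/2}$.

**Lemma II.5.** *Let $\alpha>1$.*

1. *$Q_\alpha^\natural$ is multiplicative under tensor products.*
2. *$Q_\alpha^\natural(\varrho\|\sigma+\varepsilon\varrho)\nearrow Q_\alpha^\natural(\varrho\|\sigma)$ as $\varepsilon\searrow0$.*
3. *If $\varrho\le c\sigma$, then $Q_\alpha^\natural(\varrho\|\sigma)=\big\|h_\varrho^{\frac1{2\alpha}}L^\vartheta h_\varrho^{\frac1{2\alpha}}\big\|_\alpha^\alpha=\big\|L^{\vartheta/2}h_\varrho^{\frac1{2\alpha}}\big\|_{2\alpha}^{2\alpha}$.*

**Proof.** The first assertion follows from Lemma II.3 and the multiplicativity of $\widetilde Q_\alpha$.

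For the second, use the representation $(h_\omega^{1/2},b,b'+\varepsilon b)$. The functionals $\gamma_\varepsilon:=(\sigma+\varepsilon\varrho)\#_{1+\vartheta}\varrho$ increase as $\varepsilon\searrow0$, and $\gamma_\varepsilon(\mathbf 1)\to\widehat Q_{1+\vartheta}(\varrho\|\sigma)$. If this limit is finite, then $\gamma_\varepsilon$ increases to $\sigma\#_{1+\vartheta}\varrho$ in norm, and we use that $\widetilde Q_\alpha$ is increasing and lower semicontinuous in its first argument. Otherwise, $\widetilde Q_\alpha(\gamma_\varepsilon\|\varrho)\ge\gamma_\varepsilon(\mathbf 1)^\alpha\varrho(\mathbf 1)^{1-\alpha}\to+\infty$.

For the third, use the representation $(h_\sigma^{1/2},a^*a,\sigma^0)$. As $(a^*a)^{1+\vartheta}=a^*L^\vartheta a$, the density of $\sigma\#_{1+\vartheta}\varrho$ is $h_\varrho^{1/2}L^\vartheta h_\varrho^{1/2}$. The claim follows from $\frac12=\frac\vartheta2+\frac1{2\alpha}$. $\square$

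For matrices, this gives (1) when $\varrho^0\le\sigma^0$. Otherwise $b'$ has a kernel in the support of $\omega$, and $D_\alpha^\natural(\varrho\|\sigma)=+\infty$.

## III. Regularized measured hockey stick Rényi divergences

The next lemma gives the upper bounds for both extreme families. Its proof adapts Peetre's use of Fourier type to compare complex and real interpolation [22].

**Lemma III.1.** *For each $\alpha>1$ there is a finite constant $c_\alpha$ with the following property. Let $\xi\in L^2(\mathcal M)$, $\varphi\in\mathcal M_{*,\ge0}$, and let $\Lambda\in\mathcal M$ be positive and invertible. Let $\gamma$ have density $\xi^*\Lambda^\vartheta\xi$, and put*
$$d_t:=\inf\big\{\|\xi-xh_\varphi^{1/2}\|_2^2:\ x\in\mathcal M,\ x^*\Lambda x\le t\mathbf 1\big\}.$$
*Then $\int_0^{+\infty}t^{\alpha-2}d_t\,dt\le c_\alpha\widetilde Q_\alpha(\gamma\|\varphi)$.*

**Proof.** We may assume that $h_\gamma=h_\varphi^{\vartheta/2}yh_\varphi^{\vartheta/2}$, with $y$ as in the definition of $\widetilde Q_\alpha$. Define $\kappa$ by $h_\kappa=y^\alpha$, so that $\kappa(\mathbf 1)=\widetilde Q_\alpha(\gamma\|\varphi)$. The elements $\Lambda^{\vartheta/2}\xi$ and $y^{1/2}h_\varphi^{\vartheta/2}$ of $L^2(\mathcal M)$ have the same modulus. Hence there is a contraction $v\in\mathcal M$ with
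$$\Lambda^{\vartheta/2}\xi=v\,h_\kappa^{(1-\vartheta)/2}h_\varphi^{\vartheta/2}.$$
By (F2), the $L^2(\mathcal M)$-valued function
$$F(w):=\Lambda^{-w/2}\,v\,h_\kappa^{(1-w)/2}h_\varphi^{w/2},\qquad0\le\operatorname{Re}w\le1,$$
is bounded, continuous, and analytic in the interior. It satisfies
$$F(\vartheta)=\xi,\qquad\|F(is)\|_2^2\le\kappa(\mathbf 1),\qquad F(1+is)=v_sh_\varphi^{1/2},$$
where $v_s:=\Lambda^{-(1+is)/2}v\,h_\kappa^{-is/2}h_\varphi^{is/2}\in\mathcal M$ and $\|\Lambda^{1/2}v_s\|\le1$.

Let $K(w):=\big((w-\vartheta)(1+w-\vartheta)\big)^{-1}$. Its only pole in the strip is $\vartheta$, with residue $1$, and it decays quadratically. For $\lambda\in\mathbb R$, the residue theorem applied to $e^{\lambda(w-\vartheta)}K(w)F(w)$ gives
$$\xi=x_\lambda h_\varphi^{1/2}-e^{-\lambda\vartheta}\eta_\lambda,$$
where
$$x_\lambda:=\frac{e^{\lambda/\alpha}}{2\pi}\int_{\mathbb R}e^{i\lambda s}K(1+is)v_s\,ds\in\mathcal M,\qquad
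\eta_\lambda:=\frac1{2\pi}\int_{\mathbb R}e^{i\lambda s}K(is)F(is)\,ds .$$

Put $k_1:=\frac1{2\pi}\int|K(1+is)|\,ds$ and $k_2:=\frac1{2\pi}\int|K(is)|^2ds$. Then $\|\Lambda^{1/2}x_\lambda\|\le k_1e^{\lambda/\alpha}$. Plancherel's theorem in the Hilbert space $L^2(\mathcal M)$ gives
$$\int_{\mathbb R}\|\eta_\lambda\|_2^2\,d\lambda\le k_2\kappa(\mathbf 1).$$
For $t=k_1^2e^{2\lambda/\alpha}$, the element $x_\lambda$ is feasible for $d_t$, so $t^{\alpha-1}d_t\le k_1^{2\alpha-2}\|\eta_\lambda\|_2^2$. Integrating against $dt/t=(2/\alpha)\,d\lambda$ proves the claim with $c_\alpha:=\frac2\alpha k_1^{2\alpha-2}k_2$. $\square$

**Theorem III.2.** *On any von Neumann algebra and for all $\varrho\neq0$ and $\sigma$,*
$$\overline D_\alpha^{\mathrm{meas,hs}}(\varrho\|\sigma)=\begin{cases}D_\alpha^{\mathrm P}(\varrho\|\sigma),&\alpha\in(0,1),\\ \widetilde D_\alpha(\varrho\|\sigma),&\alpha>1.\end{cases}$$

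**Proof.** Let $\alpha<1$. Both sides are $+\infty$ if $\sigma=0$. Otherwise, replacing $\sigma$ by $c\sigma$ subtracts $\log c$ from both sides, so Theorem II.2 applies after rescaling.

Let $\alpha>1$. Apply Lemma III.1 with $\xi=h_\varrho^{1/2}$, $\varphi=\sigma$ and $\Lambda=\mathbf 1$. If $x^*x\le t\mathbf 1$, then
$$h_\varrho\le2th_\sigma+2|\xi-xh_\sigma^{1/2}|^2 .$$
Hence $E_{2t}^{\mathrm{meas}}(\varrho\|\sigma)\le2d_t$, and (3) gives
$$Q_\alpha^{\mathrm{meas,hs}}(\varrho\|\sigma)\le2^\alpha\alpha(\alpha-1)c_\alpha\,\widetilde Q_\alpha(\varrho\|\sigma). \tag{6}$$
Applied to $(\varrho_n,\sigma_n)$, this shows that the upper limit is at most $\widetilde D_\alpha(\varrho\|\sigma)$.

The pair $(\varrho,\sigma+\varepsilon\varrho)$ satisfies the hypothesis of Theorem II.2. Since $E_t^{\mathrm{meas}}$ is non-increasing in its second argument, the lower limit is at least $\widetilde D_\alpha(\varrho\|\sigma+\varepsilon\varrho)$. Let $\varepsilon\searrow0$ and use lower semicontinuity. $\square$

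**Remark III.3.** For matrices, (6) is known with constant $1$ [18, Proposition 4.5]. The case missing from Theorem II.2 occurs only in infinite dimension.

## IV. Regularized maximal hockey stick Rényi divergences

### A. $\overline D_\alpha^{\max,\mathrm{hs}}=\widehat D_\alpha$ for $\alpha\in(0,1)$

By (F1),
$$\varrho(\mathbf 1)-E_t^{\max}(\varrho\|\sigma)=\max\{\omega(x):\ x\in\mathcal M,\ 0\le x\le b,\ x\le tb'\}. \tag{7}$$
The element $m_t:=\min\{b,tb'\}$, defined by functional calculus, is feasible in (7).

**Theorem IV.1.** *Let $\alpha\in(0,1)$. On any von Neumann algebra, $\widehat Q_\alpha\le Q_\alpha^{\max,\mathrm{hs}}\le2\widehat Q_\alpha$. Consequently $\overline D_\alpha^{\max,\mathrm{hs}}=\widehat D_\alpha$.*

**Proof.** Let $P_t$ be the spectral projection $\{b\le tb'\}$. Every feasible $x$ satisfies
$$x\le2P_txP_t+2P_t^\perp xP_t^\perp\le2m_t .$$
So the value of (7) lies between $\omega(m_t)$ and $2\omega(m_t)$. Insert this into (3) and use the scalar identity
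$$\alpha(1-\alpha)\int_0^{+\infty}t^{\alpha-2}\min\{x,ty\}\,dt=x^\alpha y^{1-\alpha}.$$
The last assertion follows from Lemma II.3. $\square$

### B. $\overline D_\alpha^{\max,\mathrm{hs}}=D_\alpha^\natural$ for $\alpha\in(1,+\infty)$

In this subsection $\alpha>1$. Interpolation produces elements of $\mathcal M$ that need not be positive or contractive, whereas $E_t^{\max}$ is an optimization over tests. The first lemma converts an arbitrary element into a test at a constant cost.

**Lemma IV.2.** *Assume $\varrho\le c\sigma$, and let $L$ be as in (5). Then*
$$E_t^{\max}(\varrho\|\sigma)=\min\big\{\varrho(\mathbf 1-T):\ T\text{ a test},\ \|L^{1/2}T^{1/2}\|^2\le t\big\}. \tag{8}$$
*Moreover, every $x\in\mathcal M$ with $x^*Lx\le t\mathbf 1$ satisfies*
$$E_{4t}^{\max}(\varrho\|\sigma)\le5\,\|(\mathbf 1-x)h_\varrho^{1/2}\|_2^2. \tag{9}$$

**Proof.** By (F1), the functionals $0\le\eta\le\varrho$ are those with
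$$h_\eta=h_\varrho^{1/2}Th_\varrho^{1/2}=h_\sigma^{1/2}a^*Ta\,h_\sigma^{1/2}$$
for a test $T$, and then $\eta(\mathbf 1)=\varrho(T)$. Again by (F1), $\eta\le t\sigma$ is equivalent to $\|a^*Ta\|\le t$. Since $\|a^*Ta\|=\|T^{1/2}LT^{1/2}\|$, we obtain (8).

For (9), put $\xi:=h_\varrho^{1/2}$ and $y:=\mathbf 1-x$. Let $R$ be the spectral projection $\{y^*y\le1/4\}$, and let $P\in\mathcal M$ be the range projection of $xR$. For a vector $\psi=R\psi$ we have $\|x\psi\|\ge\|\psi\|/2$, and hence
$$\|L^{1/2}x\psi\|\le\sqrt t\,\|\psi\|\le2\sqrt t\,\|x\psi\| .$$
Thus $\|L^{1/2}P\|^2\le4t$, and $P$ is feasible in (8) at $4t$.

Since $P^\perp xR=0$ and $\mathbf 1-xR=R^\perp+yR$,
$$\varrho(P^\perp)^{1/2}=\|P^\perp\xi\|_2\le\|R^\perp\xi\|_2+\|yR\xi\|_2\le2\|yR^\perp\xi\|_2+\|yR\xi\|_2\le\sqrt5\,\|y\xi\|_2 .$$
The last step uses $\|yR^\perp\xi\|_2^2+\|yR\xi\|_2^2=\|y\xi\|_2^2$. $\square$

**Lemma IV.3.** *For $L\in\mathcal M_{\ge0}$ and $x\in\mathcal M$,*
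$$\big\|L^{\vartheta/2}xh_\varrho^{\frac1{2\alpha}}\big\|_{2\alpha}\le\|L^{1/2}x\|^\vartheta\,\|xh_\varrho^{1/2}\|_2^{1-\vartheta}.$$

**Proof.** Put $t:=\|L^{1/2}x\|^2$ and $X:=x^*x$. The transformer inequality and the monotonicity of the Kubo–Ando mean $\#_\vartheta$ [17] give
$$x^*L^\vartheta x=x^*(\mathbf 1\#_\vartheta L)x\le X\#_\vartheta(x^*Lx)\le X\#_\vartheta(t\mathbf 1)=t^\vartheta X^{1/\alpha}.$$
The Araki–Lieb–Thirring inequality in von Neumann algebras [16] gives
$$\big\|h_\varrho^{\frac1{2\alpha}}X^{1/\alpha}h_\varrho^{\frac1{2\alpha}}\big\|_\alpha^\alpha\le\operatorname{tr}h_\varrho^{1/2}Xh_\varrho^{1/2}=\|xh_\varrho^{1/2}\|_2^2 .$$
Together, these bound the $2\alpha$-th power of the left side of the claim by $t^{\alpha-1}\|xh_\varrho^{1/2}\|_2^2$. $\square$

The lower bound uses a dyadic decomposition, as in the standard comparison of interpolation methods [3].

**Lemma IV.4.**

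1. *Assume $\varrho\le c\sigma$. Put $t_0:=\varrho(\mathbf 1)/(2\sigma(\mathbf 1))$ and $N:=\lceil\log_2(c/t_0)\rceil\geq 1$. There is a $t\in[t_0,c]$ with*
$$t^{\alpha-1}E_t^{\max}(\varrho\|\sigma)\ge(5N)^{-2\alpha}Q_\alpha^\natural(\varrho\|\sigma).$$
2. *For an arbitrary pair and any $0<R<Q_\alpha^\natural(\varrho\|\sigma)$, there are $\tau_n>0$ with $|\log\tau_n|=O(n)$ such that $\tau_n^{\alpha-1}E_{\tau_n}^{\max}(\varrho_n\|\sigma_n)\ge R^n$ for all large $n$.*

**Proof.** Put $\xi:=h_\varrho^{1/2}$, $t_k:=2^kt_0$ and $E_k:=E_{t_k}^{\max}(\varrho\|\sigma)$, and let
$$W:=\max_{0\le k<N}t_k^{\alpha-1}E_k .$$
Choose optimal tests $T_k$ in (8) at $t_k$. We may take $T_N=\mathbf 1$, because $\|L\|\le c\le t_N$. Then
$$\|L^{1/2}T_k\|^2\le t_k,\qquad\|(\mathbf 1-T_k)\xi\|_2^2\le E_k .$$
For $0\le k<N$, the difference $x_k:=T_{k+1}-T_k$ therefore satisfies
$$\|L^{1/2}x_k\|\le3\sqrt{t_k},\qquad\|x_k\xi\|_2\le2\sqrt{E_k}.$$
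Also, $E_0\ge(\varrho-t_0\sigma)(\mathbf 1)=\varrho(\mathbf 1)/2$, so $\|T_0\xi\|_2^2\le2E_0$.

Apply Lemma IV.3 to each term of $\mathbf 1=T_0+\sum_{k<N}x_k$. Since $t^{\vartheta/2}E^{(1-\vartheta)/2}=(t^{\alpha-1}E)^{\frac1{2\alpha}}$, Lemma II.5(3) gives
$$Q_\alpha^\natural(\varrho\|\sigma)^{\frac1{2\alpha}}\le(\sqrt2+3N)W^{\frac1{2\alpha}}\le5N\,W^{\frac1{2\alpha}}.$$
This proves the first assertion.

For the second, Lemma II.5(2) provides $\varepsilon>0$ such that $\sigma':=\sigma+\varepsilon\varrho$ satisfies $Q_\alpha^\natural(\varrho\|\sigma')>R$. Apply the first assertion to $(\varrho_n,\sigma'^{\otimes n})$ with $c=\varepsilon^{-n}$. Both $N$ and the logarithm of the resulting threshold $\tau_n$ are $O(n)$. As $\sigma_n\le\sigma'^{\otimes n}$, we get
$$\tau_n^{\alpha-1}E_{\tau_n}^{\max}(\varrho_n\|\sigma_n)\ge(5N)^{-2\alpha}Q_\alpha^\natural(\varrho\|\sigma')^n,$$
which exceeds $R^n$ for large $n$. $\square$

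**Theorem IV.5.** *Let $\alpha>1$. On any von Neumann algebra and for all $\varrho\ne0$ and $\sigma$,*
$$Q_\alpha^{\max,\mathrm{hs}}(\varrho\|\sigma)\le C_\alpha Q_\alpha^\natural(\varrho\|\sigma),\qquad C_\alpha:=5\cdot4^{\alpha-1}\alpha(\alpha-1)c_\alpha, \tag{10}$$
*and*
$$\overline D_\alpha^{\max,\mathrm{hs}}(\varrho\|\sigma)=D_\alpha^\natural(\varrho\|\sigma).$$
*If $\varrho\le c\sigma$ for some $c$, then $D_\alpha^{\max,\mathrm{hs}}(\varrho_n\|\sigma_n)=nD_\alpha^\natural(\varrho\|\sigma)+O(\log n)$.*

**Proof.** Assume first that $\varrho\le c\sigma$. Apply Lemma III.1 with $\xi=h_\varrho^{1/2}$, $\varphi=\varrho$ and $\Lambda=L+\delta\mathbf 1$, where $\delta>0$. By (9), $E_{4t}^{\max}(\varrho\|\sigma)\le5d_t$. Hence
$$Q_\alpha^{\max,\mathrm{hs}}(\varrho\|\sigma)\le C_\alpha\big\|h_\varrho^{\frac1{2\alpha}}(L+\delta\mathbf 1)^\vartheta h_\varrho^{\frac1{2\alpha}}\big\|_\alpha^\alpha .$$
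Letting $\delta\searrow0$ gives (10).

For a general pair, the lower semicontinuity of $E_t^{\max}$, Fatou's lemma and Lemma II.5(2) give
$$Q_\alpha^{\max,\mathrm{hs}}(\varrho\|\sigma)\le\liminf_{\varepsilon\searrow0}Q_\alpha^{\max,\mathrm{hs}}(\varrho\|\sigma+\varepsilon\varrho)\le C_\alpha Q_\alpha^\natural(\varrho\|\sigma).$$

Applying (10) to tensor powers bounds the upper limit by $D_\alpha^\natural(\varrho\|\sigma)$. Lemma IV.4(2) and (4) give the matching bound on the lower limit. The last assertion follows from (10), (4) and Lemma IV.4(1), applied to $(\varrho_n,\sigma_n)$. $\square$

In particular, $D_\alpha^\natural$ is an additive quantum Rényi divergence that is monotone under CPTP maps, and $\widetilde D_\alpha\le D_\alpha^\natural$.

### C. The exponent of the maximal hockey stick divergence

**Corollary IV.6.** *Let $\varrho,\sigma$ be density matrices with $\varrho^0\le\sigma^0$, and let $r<D_{\max}(\varrho\|\sigma):=\log\|L\|$. Then*
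$$\lim_{n\to\infty}-\frac1n\log E_{e^{nr}}^{\max}(\varrho_n\|\sigma_n)=\sup_{\alpha>1}\,(\alpha-1)\big(r-D_\alpha^\natural(\varrho\|\sigma)\big).$$

**Proof.** We use the Gärtner–Ellis argument. The function $t\mapsto E_t^{\max}(\varrho_n\|\sigma_n)$ decreases from $1$ to $0$, and it is right continuous by lower semicontinuity. So there are real random variables $Z_n$ with $\Pr(Z_n>x)=E_{e^{nx}}^{\max}(\varrho_n\|\sigma_n)$ for all $x$. For $s>0$, formula (3) gives
$$\mathbb E\,e^{nsZ_n}=Q_{1+s}^{\max,\mathrm{hs}}(\varrho_n\|\sigma_n)/(1+s).$$
By Theorem IV.5, $\frac1n\log\mathbb E\,e^{nsZ_n}\to\psi(s):=\log Q_{1+s}^\natural(\varrho\|\sigma)$. Thus $\psi$ is convex. It extends smoothly to $[0,+\infty)$ with $\psi(0)=0$, because the matrices in (1) are positive definite on the support of $\varrho$.

Markov's inequality shows that the lower limit in the statement is at least $\sup_{s>0}\{sr-\psi(s)\}$.

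Now let $s>0$ satisfy $\psi'(s)>r$. Such $s$ exist, since
$$\psi'(s)\ge\psi(s)/s\ge\widetilde D_{1+s}(\varrho\|\sigma)\to D_{\max}(\varrho\|\sigma)\qquad(s\to+\infty).$$
Under the law tilted by $e^{nsZ_n}$, Markov's inequality and the differentiability of $\psi$ give $Z_n\to\psi'(s)$ in probability. Hence the upper limit is at most $s\psi'(s)-\psi(s)$.

Let $s$ decrease to the infimum $s_0$ of all such $s$. Either $s_0=0$ or $\psi'(s_0)=r$. In both cases the bound tends to $s_0r-\psi(s_0)$, which is at most the supremum. $\square$

## V. Regularizations of general families

### A. Characterization

For $\alpha\in(0,1)$ put $(D_\alpha^{\mathrm{lo}},D_\alpha^{\mathrm{up}}):=(D_\alpha^{\mathrm P},\widehat D_\alpha)$. For $\alpha>1$ put $(D_\alpha^{\mathrm{lo}},D_\alpha^{\mathrm{up}}):=(\widetilde D_\alpha,D_\alpha^\natural)$.

A function $\mathbb D$ of pairs, with values in $(-\infty,+\infty]$, is a *hockey stick regularization of order $\alpha$* if there is an admissible family for which $\overline D_\alpha^{q,\mathrm{hs}}$ exists and equals $\mathbb D$ on all pairs. The family may depend on $\alpha$. We call $\mathbb D$ *weakly additive* if $\mathbb D(\varrho_n\|\sigma_n)=n\mathbb D(\varrho\|\sigma)$ for all $n$ and all pairs.

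**Theorem V.1.** *Fix $\alpha\in(0,1)\cup(1,+\infty)$ and either class of algebras in Definition II.1.*

1. *Every admissible family satisfies*
$$D_\alpha^{\mathrm{lo}}(\varrho\|\sigma)\le\liminf_{n}\frac1nD_\alpha^{q,\mathrm{hs}}(\varrho_n\|\sigma_n)\le\limsup_{n}\frac1nD_\alpha^{q,\mathrm{hs}}(\varrho_n\|\sigma_n)\le D_\alpha^{\mathrm{up}}(\varrho\|\sigma).$$
*On every pair, the measured family attains the lower bound and the maximal family attains the upper bound.*

2. *$\mathbb D$ is a hockey stick regularization of order $\alpha$ if and only if it is monotone under CPTP maps, is weakly additive, and satisfies $D_\alpha^{\mathrm{lo}}\le\mathbb D\le D_\alpha^{\mathrm{up}}$.*

**Proof.** The first assertion follows from (2) and Theorems III.2, IV.1 and IV.5. A regularization is weakly additive, as one sees by passing to subsequences. It is monotone because tensor powers of CPTP maps are CPTP. This proves necessity in the second assertion.

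For sufficiency, let the labels $(-,+)$ stand for $(\mathrm{meas},\max)$ if $\alpha>1$, and for $(\max,\mathrm{meas})$ if $\alpha<1$. Then $H_t^-\le H_t^+$. Put
$$\mathbb Q:=e^{(\alpha-1)\mathbb D},\qquad Q^\pm(\varrho\|\sigma):=\lim_nQ_\alpha^{\pm,\mathrm{hs}}(\varrho_n\|\sigma_n)^{1/n},$$
so that $Q^-\le\mathbb Q\le Q^+$. With $u=t^{\alpha-1}$, define
$$H_t^q:=\max\Big\{H_t^-,\ \min\Big\{H_t^+,\ \frac{\mathbb Q}{u(1+\log^2u)}\Big\}\Big\},$$
and define $E_t^q$ from $H_t^q$ by (3).

Under a CPTP map, all three entries decrease if $\alpha>1$, and all three increase if $\alpha<1$. So $E_t^q$ is monotone under CPTP maps. It satisfies (2), and hence has the classical value on diagonal matrices. Each entry is non-increasing in $u$, which gives measurability and allows us to use (4). Thus the family is admissible.

Fix a pair, and abbreviate $\mathbb Q=\mathbb Q(\varrho\|\sigma)$ and $Q^+=Q^+(\varrho\|\sigma)$. Since $\int_0^{+\infty}\frac{du}{u(1+\log^2u)}=\pi$,
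$$Q_\alpha^{q,\mathrm{hs}}(\varrho_n\|\sigma_n)\le Q_\alpha^{-,\mathrm{hs}}(\varrho_n\|\sigma_n)+\pi\alpha\,\mathbb Q^n .$$
So the upper limit of the $n$-th roots is at most $\mathbb Q$.

For the lower limit, let $0<R<\mathbb Q$. We claim that there are $\tau_n$ with
$$|\log\tau_n|=O(n),\qquad\tau_n^{\alpha-1}H_{\tau_n}^+(\varrho_n\|\sigma_n)\ge R^n\quad\text{for all large }n. \tag{11}$$
For $\alpha>1$, this is Lemma IV.4(2). For $\alpha<1$, we have
$$H_t^+(\varrho_n\|\sigma_n)\le\min\{\varrho(\mathbf 1)^n,t\sigma(\mathbf 1)^n\}.$$
For a large enough constant $C$, the region $|\log t|>Cn$ therefore contributes at most $R^n$ to $Q_\alpha^{+,\mathrm{hs}}(\varrho_n\|\sigma_n)$. The remaining region has measure $2Cn$ with respect to $dt/t$. As $Q^+>R$, the claim follows.

By (4) and (11), for large $n$,
$$Q_\alpha^{q,\mathrm{hs}}(\varrho_n\|\sigma_n)\ge\alpha\min\Big\{R^n,\ \frac{\mathbb Q^n}{1+(\alpha-1)^2\log^2\tau_n}\Big\}=\alpha R^n .$$
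Letting $R\nearrow\mathbb Q$ completes the proof. $\square$

### B. The $\alpha$-$z$ divergences

In this subsection the underlying class is that of matrix algebras. For $z>0$, let [2]
$$Q_{\alpha,z}(\varrho\|\sigma):=\operatorname{Tr}\big(\varrho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\varrho^{\frac\alpha{2z}}\big)^z,$$
with the value $+\infty$ if $\alpha>1$ and $\varrho^0\not\le\sigma^0$. By the Araki–Lieb–Thirring inequality, it is non-increasing in $z$. By Zhang's theorem [26], $D_{\alpha,z}$ is monotone under CPTP maps exactly when $z\ge\max\{\alpha,1-\alpha\}$ for $\alpha<1$, and when $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$ for $\alpha>1$.

We use Furuta's inequality [8]: if $0\le B\le A$, $p,r\ge0$, $k\ge1$ and $(1+r)k\ge p+r$, then
$$(A^{r/2}B^pA^{r/2})^{1/k}\le A^{(p+r)/k}.$$

**Lemma V.2.** *Let $\alpha>1$ and $z>0$. The inequality $Q_{\alpha,z}\le Q_\alpha^\natural$ holds for all pairs of matrices if and only if $z\ge\alpha^2/(\alpha+1)$. The inequality $\widehat Q_\alpha\le Q_\alpha^\natural$ fails for some qubit pair.*

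**Proof.** Let $z\ge\alpha^2/(\alpha+1)$. We may assume $\varrho^0\le\sigma^0$. Restricting to the support of $\sigma$ and using continuity in $\varrho$, we may assume that both matrices are invertible. Put
$$X:=\big(\varrho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\varrho^{\frac\alpha{2z}}\big)^z,\qquad Y:=\big(\varrho^{\frac1{2\alpha}}L^\vartheta\varrho^{\frac1{2\alpha}}\big)^\alpha .$$

Suppose $Y\le I$. Then $B:=L^\vartheta\le A:=\varrho^{-1/\alpha}$. Take
$$p=\frac\alpha{\alpha-1},\qquad r=\alpha,\qquad k=\frac z{\alpha-1}>1 .$$
The condition $(1+r)k\ge p+r$ is exactly $(1+\alpha)z\ge\alpha^2$. Since $A^{r/2}B^pA^{r/2}=\sigma^{-1}$, Furuta's inequality gives $\sigma^{(1-\alpha)/z}\le\varrho^{-\alpha/z}$, that is, $X\le I$.

Both $X$ and $Y$ are homogeneous of degree $1-\alpha$ in $\sigma$, so $\|X\|\le\|Y\|$ for every invertible pair. Following Ando and Hiai [1], we apply this to all antisymmetric tensor powers of the pair. It follows that $X$ is weakly log-majorized by $Y$, and hence $\operatorname{Tr}X\le\operatorname{Tr}Y$.

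For the negative assertions, let $\lambda\ge1$ and take
$$\varrho=\operatorname{diag}(1,\lambda),\qquad v=\big(1,\lambda^{-(1+1/\alpha)/2}\big),\qquad\sigma^{-1}=|v\rangle\langle v|+\varepsilon I .$$
Put $\mu_s:=\langle v,\varrho^sv\rangle=1+\lambda^{s-1-1/\alpha}$, so that $\mu_0,\mu_1\in[1,2]$. As $\varepsilon\searrow0$,
$$Q_\alpha^\natural\to\frac{\mu_{1+1/\alpha}^\alpha}{\mu_1}\le2^\alpha,\qquad Q_{\alpha,z}\to\mu_0^{\alpha-1-z}\mu_{\alpha/z}^z,\qquad\widehat Q_\alpha=\operatorname{Tr}\varrho L^{\alpha-1}\to\mu_1^{\alpha-2}\mu_2 .$$
The third limit is unbounded as $\lambda\to+\infty$. So is the second when $\alpha/z>1+1/\alpha$, that is, when $z<\alpha^2/(\alpha+1)$. Normalizing $\varrho$ and $\sigma$ does not change the ratios of these quantities. $\square$

**Theorem V.3.** *On matrix algebras, $D_{\alpha,z}$ is a hockey stick regularization of order $\alpha$ if and only if*
$$\alpha\in(0,1)\ \text{ and }\ z\ge1,\qquad\text{or}\qquad\alpha>1\ \text{ and }\ \frac{\alpha^2}{\alpha+1}\le z\le\alpha .$$
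*In particular, the Petz-type divergence $D_{\alpha,1}$, $\alpha\ne1$, is one if and only if $\alpha\le(1+\sqrt5)/2$. The geometric divergence $\widehat D_\alpha$, $\alpha\neq1$, is one if and only if $\alpha<1$.*

**Proof.** All these divergences are additive, so we check the other conditions of Theorem V.1.

Let $\alpha>1$. Monotonicity forces $z\le\alpha$, and by Lemma V.2 the upper bound is equivalent to $z\ge\alpha^2/(\alpha+1)$. In this range, $D_{\alpha,z}\ge D_{\alpha,\alpha}=\widetilde D_\alpha$. Monotonicity holds there because $\alpha^2/(\alpha+1)>\max\{\alpha/2,\alpha-1\}$.

Let $\alpha<1$. For $z\ge1$, $D_{\alpha,z}$ is monotone and at least $D_\alpha^{\mathrm P}$. It is at most $\widehat D_\alpha$, which is the largest monotone extension of the classical Rényi divergence [19]. For $z<1$, two pure states with squared overlap $c\in(0,1)$ give $Q_{\alpha,z}=c^z>c=Q_\alpha^{\mathrm P}$, which violates the lower bound.

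The assertion about $\widehat D_\alpha$ follows from Theorem IV.1 and Lemma V.2. $\square$

**Remark V.4.** The regularized maximal Rényi divergence dominates every additive monotone Rényi divergence of the same order. For $\alpha>1$, it therefore dominates $D_{\alpha,z}$ with $z=\max\{\alpha/2,\alpha-1\}$. By Lemma V.2, it is strictly larger than $\overline D_\alpha^{\max,\mathrm{hs}}$ on some qubit pair. For $\alpha<1$, the two regularizations agree by Theorem IV.1.

## VI. Equality cases

### A. Case $\overline D_\alpha^{\mathrm{meas,hs}}(\varrho\|\sigma)=\overline D_\alpha^{\max,\mathrm{hs}}(\varrho\|\sigma)$

The measured and maximal hockey stick divergences can agree for all $t$ on a non-commuting pair [13, Example VII.8]. Regularization separates them.

**Proposition VI.1.** *Let $\alpha>1$, and let $\varrho,\sigma$ be matrices with $\varrho^0\le\sigma^0$. Then $\overline D_\alpha^{\mathrm{meas,hs}}(\varrho\|\sigma)=\overline D_\alpha^{\max,\mathrm{hs}}(\varrho\|\sigma)$ if and only if $\varrho\sigma=\sigma\varrho$.*

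**Proof.** With $z_0:=\alpha^2/(\alpha+1)<\alpha$, we have $\widetilde Q_\alpha=Q_{\alpha,\alpha}\le Q_{\alpha,z_0}\le Q_\alpha^\natural$. Equality in the first step is equality in the Araki–Lieb–Thirring inequality, which forces commutation [9, Theorem 2.1]. The converse is immediate. $\square$

### B. Case $D_f^{\max,\mathrm{hs}}(\varrho\|\sigma)=D_f^{\max}(\varrho\|\sigma)$

Let $\mathcal M$ be arbitrary and let $f:(0,+\infty)\to\mathbb R$ be convex. Recall that $D_f^{\max}(\varrho\|\sigma)$ is the infimum of the classical divergences $D_f(\tilde\varrho\|\tilde\sigma)$ over reverse tests, that is, over classical pairs sent to $(\varrho,\sigma)$ by a positive trace-preserving map. The quantity $D_f^{\max,\mathrm{hs}}$ is obtained by inserting $E_t^{\max}$ into the classical integral formula for $D_f$ [13, Section V.A]. When it is finite, every reverse test therefore satisfies
$$D_f(\tilde\varrho\|\tilde\sigma)-D_f^{\max,\mathrm{hs}}(\varrho\|\sigma)=\int_{(0,+\infty)}\big[E_t(\tilde\varrho\|\tilde\sigma)-E_t^{\max}(\varrho\|\sigma)\big]\,df'(t). \tag{12}$$

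The spectral measure of $b$ defines a reverse test with $E_t(\tilde\varrho\|\tilde\sigma)=\varrho(\mathbf 1)-\omega(m_t)$. This reverse test is optimal for every operator convex $f$ [10, 19].

Let $P:=\mathbf 1_{(0,1)}(b)$. Let $\varrho_{\mathrm a}$ and $\sigma_{\mathrm a}$ be the functionals with densities $h_\omega^{1/2}Pb\,h_\omega^{1/2}$ and $h_\omega^{1/2}Pb'h_\omega^{1/2}$. For matrices with equal supports, they are $\varrho$ and $\sigma$ themselves.

**Theorem VI.2.** *Assume that $\operatorname{supp}(df')=(0,+\infty)$ and $D_f^{\max,\mathrm{hs}}(\varrho\|\sigma)<+\infty$. Then $D_f^{\max,\mathrm{hs}}(\varrho\|\sigma)=D_f^{\max}(\varrho\|\sigma)$ if and only if the densities of $\varrho_{\mathrm a}$ and $\sigma_{\mathrm a}$ commute.*

**Proof.** *Step 1: equality holds if and only if $m_t$ is a maximizer in (7) for every $t$.* Sufficiency follows from (12), applied to the spectral reverse test.

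For necessity, take a sequence of reverse tests along which (12) tends to $0$. The integrands take values in $[0,\varrho(\mathbf 1)]$. They are uniformly Lipschitz, since each classical curve is $\sigma(\mathbf 1)$-Lipschitz and $E_t^{\max}$ is an infimum of such curves. As $df'$ charges every interval, the integrands tend to $0$ pointwise.

The function $g(x):=1/(1+x)$ is operator convex, and $dg'$ is a finite measure of full support. Dominated convergence in (12) gives $D_g^{\max,\mathrm{hs}}(\varrho\|\sigma)=D_g^{\max}(\varrho\|\sigma)$. Applying (12) to $g$ and the spectral reverse test now yields $E_t^{\max}(\varrho\|\sigma)=\varrho(\mathbf 1)-\omega(m_t)$ for all $t$.

*Step 2: $m_t$ is a maximizer for every $t$ if and only if $k:=Ph_\omega P$ commutes with $b$.* Every feasible $x$ in (7) satisfies $x=PxP$. If $k$ commutes with $b$, then, with $P_t$ as in the proof of Theorem IV.1,
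$$\omega(x)=\omega(P_txP_t+P_t^\perp xP_t^\perp)\le\omega(m_t).$$

Conversely, let $I,J\subset(0,1)$ be compact intervals with $\max I<\min J$, and let $P_I,P_J$ be the corresponding spectral projections of $b$. Choose $t$ with $\max I<t/(1+t)<\min J$. For some $\delta>0$,
$$m_t\ge\delta(P_I+P_J),\qquad b-m_t\ge\delta P_J,\qquad tb'-m_t\ge\delta P_I .$$
For a contraction $y\in P_I\mathcal MP_J$ and real $\varepsilon$, we have $\varepsilon(y+y^*)\le\delta P_J+(\varepsilon^2/\delta)P_I$. The same bound holds with $P_I$ and $P_J$ interchanged. Hence
$$m_t+\varepsilon(y+y^*)-(\varepsilon^2/\delta)(P_I+P_J)$$
is feasible in (7) for small $|\varepsilon|$.

Optimality of $m_t$ forces $\operatorname{Re}\omega(y)=0$ for all such $y$, so $P_Jh_\omega P_I=0$. Let $I$ increase to $(0,s]$ and $J$ to $(s,1)$, where $s\in(0,1)$ is arbitrary. This shows that $k$ commutes with the spectral projections of $b$.

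*Step 3.* Take the polar decomposition $Ph_\omega^{1/2}=k^{1/2}w$, where $ww^*=k^0=P$. The densities of $\varrho_{\mathrm a}$ and $\varrho_{\mathrm a}+\sigma_{\mathrm a}$ are $w^*k^{1/2}bk^{1/2}w$ and $w^*kw$. They commute if and only if $k^{1/2}(bk-kb)k^{1/2}=0$. Since $bk-kb=P(bk-kb)P$, this is equivalent to $bk=kb$. $\square$
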